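\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,times}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\T}{\mathrm{T}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\eps}{\varepsilon}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf A short proof of a corrected limit theorem for change-plane
regression with functional responses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guan, Li, Liu and You (2025) state a joint central limit theorem for penalized,
smoothed least squares in a functional change-plane model. As printed, its
hypotheses contradict one another, and when the contradictions are removed the
stated limits are incorrect. This paper gives a short, self-contained proof of
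the corrected theorem. The coefficient functions have a bias proportional to
the bandwidth, and the variance of the grouping estimator has an extra term.
The proof assumes a weakened form of the original conditions, including bounded
regressors and a nondegenerate jump. It also assumes exogenous errors and a sign
condition on the smoother, which the normal distribution function satisfies.
Every tuning sequence of the original statement is covered. For these sequences
the coefficient process converges in $L_2$, and also in the uniform norm if the
grid size exceeds the effective dimension by more than a logarithmic factor. An
example shows that this factor cannot be omitted. No eigenbasis, empirical
Hessian or previously established rate is used.
\end{abstract}

\noindent{\it Keywords:} Asymptotic normality; Change-plane model; Functional
response; Smoothed least squares; Smoothing bias.

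\section{Introduction}\label{sec1}

Change-plane models describe a population whose regression coefficients differ
on the two sides of an unknown hyperplane. Their least squares criterion is
discontinuous, and a common remedy is to smooth it at a bandwidth $h$. The idea
goes back to \citet{horowitz}, and \citet{seo} developed it for threshold
regression. For scalar responses, \citet{li} treated several parallel planes,
and \citet{mukherjee} obtained normal limits for a related criterion when
$nh\to\infty$ and $nh^2\to0$. \citet{ohnishi} bound the shift of the target
caused by smoothing in a Bayesian version.

\citet{guan}, abbreviated GLLY below, extended the method to curves. Their
model for subject $i\le n$ at location $s_m\in[0,1]$, $m\le M$, is
\begin{equation}\label{model}
Y_i(s_m)=X_i^\T\beta_0(s_m)+\tilde X_i^\T\delta_0(s_m)
1\{Z_{1i}+Z_{2i}^\T\gamma_0>0\}+\nu_i(s_m)+e_i(s_m).
\end{equation}
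Here $\tilde X\in\mathbb R^d$ is a subvector of $X\in\mathbb R^p$,
$\gamma_0\in\mathbb R^q$, $\nu$ is a random curve and $e$ is measurement error.
Their main result, Theorem~3, asserts that the estimators of
$\theta_0=(\beta_0^\T,\delta_0^\T)^\T$ and $\gamma_0$ have independent Gaussian
limits at the rates $n^{1/2}$ and $(n/h)^{1/2}$.

That theorem holds as printed only vacuously, so the result proved here is a
corrected version. The contributions are the following. First,
Theorem~\ref{th1} gives the joint limit under Assumptions~\ref{a1}--\ref{a3}.
These retain a consistent part of the conditions of GLLY and add exogeneity and
a sign condition on the smoother. Their requirement $nh^2\to\infty$ is relaxed
to $nh\to\infty$. Second, Theorem~\ref{th2} shows that the changes to the
conclusion are forced: a bias, an extra variance term, and a logarithmic
condition for convergence in the uniform norm. The scalar form of the extra
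variance term is already in Theorem~3 of \citet{li}, who assume $nh^2\to0$, so
that the bias is negligible. Third, the proof is short and starts from the
definition of the estimator.

GLLY reach their theorem through a bounded vector-valued eigenbasis and
separate theorems on consistency and rates. Their proofs are in a supplement
that I have not seen. The scalar proof of \citet{mukherjee} passes through the
minimizer of the smoothed population criterion, a rate in a two-regime metric,
and convergence of the empirical Hessian. Three observations replace these
steps.
\begin{enumerate}[label=(\alph*)]
\item The smoother and its derivative are mixtures of half-space indicators.
One maximal inequality therefore controls all fluctuations in $\gamma$, both
global and local.
\item The criterion is quadratic in $\theta$, and optimizing over $\theta$
gains too little to affect $\gamma$. At $\theta_0$, the mean criterion and the
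mean score reduce to explicit one-dimensional integrals.
\item The normal equation for $\theta$ can be solved in the norm of the observed
grid. That norm never has to be approximated by its population version.
\end{enumerate}
The ingredients are classical. The plan of proving
$(\hat\gamma-\gamma_0)/h\to0$ and then linearizing is that of \citet{horowitz}
and \citet{seo}. Bounded variation is used as in \citet{nolan}, and dyadic
shells as in \citet{kim}. Lemma~\ref{l3} is a random-design form of the sampling
inequalities of spline theory; see \citet{utreras}. For the role of the
logarithm in uniform estimation of a mean curve, see \citet{berger}.

Section~\ref{sec2} defines the estimator. Section~\ref{sec3} states the results
and compares them with the original theorem, and Section~\ref{sec4} discusses
their scope. All proofs follow in the Supplementary Material.

\section{Estimation Procedure}\label{sec2}

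Let $\cH$ be the Sobolev space on $[0,1]$ of functions with $\alpha\ge1$
square-integrable derivatives, where $\alpha$ is an integer. As in GLLY, the
penalty has no null space: $\|\cdot\|_K$ is a reproducing kernel Hilbert norm on
$\cH$, and hence equivalent to the Sobolev norm. On $\cH^{p+d}$ put
$J(g,\tilde g)=\sum_j\ip{g_j}{\tilde g_j}_K$. Write
$\ip{g}{\tilde g}_M=M^{-1}\sum_m g(s_m)^\T\tilde g(s_m)$, with seminorm
$\|\cdot\|_M$, and let $\Pn$ denote the average over subjects.

Let $G$ be a smooth approximation of $\chi(w)=1\{w>0\}$. Put
$U_\gamma=Z_1+Z_2^\T\gamma$, and for any function $F$ write
$F_\gamma=F(U_\gamma/h)$. With $W_\gamma=(X^\T,\tilde X^\T G_\gamma)^\T$, define
\[
L(\theta,\gamma)=\Pn\|Y-W_\gamma^\T\theta\|_M^2,\qquad
L_\lambda(\theta,\gamma)=L(\theta,\gamma)+\lambda J(\theta,\theta).
\]
The estimator $(\hat\theta,\hat\gamma)$ is a measurable global minimizer of
$L_\lambda$ over $\cH^{p+d}\times\Upsilon$, where $\Upsilon\subset\mathbb R^q$
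is compact. This is the estimator (3) of GLLY. The effective dimension of the
fit is $N=\lceil\lambda^{-1/(2\alpha)}\rceil$.

\section{Asymptotic Properties}\label{sec3}

\subsection{Subgroup Identification Theory}

Put $U=U_{\gamma_0}$, $I=\chi(U)$ and $\Delta(s)=\tilde X^\T\delta_0(s)$. Let
$W^*_\gamma=(X^\T,\tilde X^\T\chi(U_\gamma))^\T$ and
$\Sigma_\gamma=EW_\gamma^*W_\gamma^{*\T}$, and write $W^*$ and $\Sigma$ for
their values at $\gamma_0$. Let $T$ list the distinct covariates, and let $T_2$
omit $Z_1$ from the list. If $f(u\mid T_2)$ is the conditional density of $U$,
define the boundary integral of a function $A$ of $T$ by
\[
E_0A=E\{A|_{U=0}\,f(0\mid T_2)\},
\]
where $A|_{U=0}$ is obtained by substituting $-Z_2^\T\gamma_0$ for $Z_1$. With
$\pi$ the density of the grid points and $\|\Delta\|_\pi^2=\int\Delta^2\pi$, set
\begin{align*}
Q&=G'(0)\,E_0\{\|\Delta\|_\pi^2Z_2Z_2^\T\},\\
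V&=\int G'^2\cdot E_0\Big\{Z_2Z_2^\T\iint\Delta(s)\Lambda(s,t)\Delta(t)
\pi(s)\pi(t)\,ds\,dt\Big\},
\end{align*}
where $\Lambda$ is the covariance of $\nu$. These are the matrices
$\mathcal Q^\gamma$ and $V^\gamma$ of GLLY.

\begin{assumption}\label{a1}
\begin{enumerate}[label=(\roman*)]
\item $X$ and $Z_2$ are bounded, $\gamma_0$ is interior to $\Upsilon$, and
$\Sigma_\gamma$ is nonsingular for every $\gamma\in\Upsilon$.
\item $f(u\mid T_2)$ is bounded and Lipschitz in $u$, uniformly in $T_2$.
\item The grid points are i.i.d.\ with a continuous positive density $\pi$ on
$[0,1]$. They are independent of the pairs $(T_i,\nu_i)$, whose law is fixed.
Given the grid, the subjects are i.i.d.
\item Given $T$ and the grid, $\nu$ and $e$ are centered and uncorrelated, the
$e(s_m)$ are mutually uncorrelated, and $\nu$ has covariance
$\Lambda\in C^2([0,1]^2)$ with $\Lambda(s,s)>0$. The conditional means of
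$|\nu(s)|^a$ and $|e(s_m)|^b$ are uniformly bounded for some $a>2$ and $b>4$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{a2}
\begin{enumerate}[label=(\roman*)]
\item $G(w)+G(-w)=1$, the derivatives $G'$ and $G''$ are bounded and
integrable, and $\int|w|\,|G(w)-\chi(w)|\,dw<\infty$.
\item $\Psi(t):=\int_0^t\{2G(w)-1\}\,dw>0$ for $t\ne0$.
\item $Q$ is positive definite.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{a3}
\begin{enumerate}[label=(\roman*)]
\item $\theta_0\in\cH^{p+d}$, and $|J(\theta_0,g)|\le C\|g\|_2$ for all
$g\in\cH^{p+d}$.
\item $nh\to\infty$, $nh^3\to0$, $hN\to0$, $N/M\to0$ and $n^{1/2}\lambda N\to0$.
\end{enumerate}
\end{assumption}

The two corrections are $\mu(s)=\Sigma^{-1}B\delta_0(s)$ and $V_*$, where
\[
B=\kappa\begin{pmatrix}0_{p\times d}\\E_0\tilde X\tilde X^\T\end{pmatrix},\quad
\kappa=\int G(\chi-G),\quad
V_*=\int G'^2(\chi-G)^2\cdot E_0\{\|\Delta\|_\pi^4Z_2Z_2^\T\}.
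\]
Finally, let $\mathcal R_\lambda$ be the reproducing kernel of the norm
$\|g\|_\lambda^2=\int g^\T\Sigma^hg\,\pi+\lambda J(g,g)$, where
$\Sigma^h=EW_{\gamma_0}W_{\gamma_0}^\T$. GLLY normalize $\hat\theta$ by
\[
\mathcal V^\theta(s,t)=E\,\bar\nu(s)\bar\nu(t)^\T,\qquad
\bar\nu(s)=M^{-1}\sum_m\mathcal R_\lambda(s_m,s)W^*\nu(s_m).
\]
This expectation may be taken with or without conditioning on the grid.

\begin{theorem}\label{th1}
Let Assumptions \ref{a1}--\ref{a3} hold. Put
$\mathbb Z_n=n^{1/2}(\hat\theta-\theta_0-h\mu)$, and let $\mathbb Z$ be the
centered Gaussian process with covariance $\Lambda(s,t)\Sigma^{-1}$.
\begin{enumerate}[label=(\roman*)]
\item The finite-dimensional distributions of $\mathbb Z_n$ converge to those
of $\mathbb Z$, jointly with
\[
(n/h)^{1/2}(\hat\gamma-\gamma_0)\Rightarrow
\mathcal N\big(0,\,Q^{-1}(V+V_*)Q^{-1}\big),
\]
and the two limits are independent. Moreover
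$\mathcal V^\theta(s,t)\to\Lambda(s,t)\Sigma^{-1}$ in probability, so
$\mathcal V^\theta(s,s)^{-1/2}\mathbb Z_n(s)$ is asymptotically standard normal
for every $s\in[0,1]$.
\item $\mathbb Z_n\Rightarrow\mathbb Z$ in $L_2[0,1]^{p+d}$. If also $N^2=O(n)$
and $N\log N/M\to0$, then $\mathbb Z_n\Rightarrow\mathbb Z$ in $C[0,1]^{p+d}$.
\end{enumerate}
\end{theorem}

\subsection{Comparison with the Original Statement}\label{sec32}

The printed hypotheses fail in two places. Assumption 2(iv) of GLLY bounds
$E(W^*W^{*\T}\mid Z)$ from below, but this matrix is singular whenever $U\le0$.
Their 2(i) makes $Z_1$ bounded, while their 2(iii) gives it an everywhere
positive density. Assumption~\ref{a1}(i) allows $Z_1$ to be bounded or not. Its
rank condition follows from their 2(ii) and the block $E(XX^\T\mid Z)>0$ of
their 2(iv).

Assumptions \ref{a1}(ii), \ref{a2}(i) and \ref{a2}(iii) are contained in their
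Assumption~3. Assumption~\ref{a3}(i) follows by Cauchy--Schwarz from their
summability condition on the eigencoefficients of $\theta_0$. Their rates imply
Assumption~\ref{a3}(ii) and $N^2=O(n)$. Indeed, they assume $hN\to0$, $N/M\to0$,
$nh^2\to\infty$ and $nh\lambda N\to0$, and the last two give
$n^{1/2}\lambda N\to0$. They assume $nh^3\to0$ when their kernel order $k'$ is
one. The case $k'>1$ is empty, since it requires the vanishing of
$\int w(G-\chi)G'=-\frac12\int(G-\chi)^2$.

Two conditions are added. The first is the exogeneity in
Assumption~\ref{a1}(iii)--(iv), which their variance formulas presuppose. For
errors independent of the covariates, the rest of these two items is in their
model and their 2(v)--(vii). The second is Assumption~\ref{a2}(ii). It holds for
every symmetric distribution function with $G'(0)>0$, including the normal one
that they propose.

Model \eqref{model} has the following simple instance. Take $X=\tilde X=Z_2=1$,
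$\beta_0=0$, $\delta_0=1$, $\gamma_0=0$, $\Upsilon=[-1,1]$ and $\pi=1$. Let
$\nu$ be constant in $s$, and let $Z_1$, $\nu$ and the $e(s_m)$ be independent
standard normal variables. Let $G$ be the standard normal distribution function,
and take
\begin{equation}\label{example}
\|g\|_K^2=\int\{g^2+(g'')^2\},\quad\lambda=n^{-1},\quad h=n^{-2/5},\quad
M=\lceil C_0N\log N\rceil
\end{equation}
with $C_0$ a large constant. This example satisfies
Assumptions~\ref{a1}--\ref{a3} and every rate condition of GLLY.

\begin{theorem}\label{th2}
Let Assumptions \ref{a1}--\ref{a3} hold.
\begin{enumerate}[label=(\roman*)]
\item $V_*$ is positive definite, so the limiting covariance of
$(n/h)^{1/2}(\hat\gamma-\gamma_0)$ is never the matrix $Q^{-1}VQ^{-1}$ stated by
GLLY.
\item If $\kappa\ne0$ and $nh^2\to\infty$, then
$n^{1/2}|\hat\theta(s)-\theta_0(s)|\to\infty$ in probability for some $s$. For
the normal distribution function, $\kappa>0$.
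\item In example \eqref{example}, $\mathbb Z_n$ is not tight in $C[0,1]^2$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{r1}
Assumption~\ref{a2}(ii) cannot simply be deleted. If $Z_2=1$, the other
assumptions hold, and $\Psi$ takes a negative value, then
$(n/h)^{1/2}|\hat\gamma-\gamma_0|\to\infty$ in probability.
\end{remark}

\begin{remark}\label{r2}
GLLY do not name a space for their process convergence. They impose a condition
on increments of the eigenfunctions, with an exponent $\vartheta\ge0$. The bound
in that condition is automatic when $\vartheta=0$ and impossible when
$\vartheta>0$, so it is omitted here.
\end{remark}

\begin{remark}\label{r3}
GLLY also describe a profiled variant, in which $\tilde\theta_\gamma$ minimizes
$L_\lambda(\cdot,\gamma)$, $\hat\gamma$ minimizes the unpenalized
$L(\tilde\theta_\gamma,\gamma)$, and $\hat\theta=\tilde\theta_{\hat\gamma}$.
Theorem~\ref{th1} holds for this variant if also $\lambda=o(h)$, which their
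rates imply.
\end{remark}

\section{Discussion}\label{sec4}

Both $\mu$ and $V_*$ come from the residual $\Delta(I-G_{\gamma_0})$, which is
of order one for the roughly $nh$ subjects near the plane. It is correlated with
the regressors of $\theta$, and it adds noise to the score for $\gamma$. The
original centering at $\theta_0$ is valid when $\kappa=0$ or $nh^2\to0$, and
Theorem~\ref{th1} allows both choices. The term $V_*$ is present in either case.
The weighted estimator and the subgroup test of GLLY are not considered here.

\bigskip
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}
\appendix

From now on $E$ is conditional on the grid and $\mathbb E$ is unconditional.
Constants $c,C>0$ do not depend on $n$, $\gamma$ or the grid. We may take the
grids to be initial segments of one i.i.d.\ sequence, so that their empirical
measures converge weakly to $\pi$ almost surely. Assumption~\ref{a3}(ii) gives
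$\lambda\to0$ and $N\to\infty$. Put $\eps=\nu+e$,
$r_\gamma=h+|\gamma-\gamma_0|$ and
\[
\psi_\gamma=Z_2G'_\gamma\{\ip{\eps}{\Delta}_M+\|\Delta\|_M^2(I-G_\gamma)\},
\qquad\text{where } G'_\gamma=G'(U_\gamma/h).
\]

\section{Preliminary Lemmas}

Since $f$ and $Z_2$ are bounded,
\begin{equation}\label{crude}
E|F_\gamma|\le Ch\int|F|,\qquad
E|\chi(U_\gamma)-\chi(U_{\gamma'})|+E|G_\gamma-G_{\gamma'}|\le C|\gamma-\gamma'|.
\end{equation}
The last term uses $\int|G(w+t)-G(w)|\,dw\le|t|\int|G'|$.

\begin{lemma}[Means]\label{l1}
Put $v=(\gamma-\gamma_0)/h$ and $t=Z_2^\T v$. Uniformly in $\gamma\in\Upsilon$,
\begin{align}
E\|\Delta\|_M^2\{(I-G_\gamma)^2-(I-G_{\gamma_0})^2\}
&=hE_0\{\|\Delta\|_M^2\Psi(t)\}+O(r_\gamma^2),\label{m1}\\
E\psi_\gamma&=hE_0[Z_2\|\Delta\|_M^2\{\tfrac12-G(t)\}]+O(h^2)
\quad(|v|\le1),\label{m2}\\
EW_\gamma\tilde X^\T(I-G_\gamma)&=hB+O(h^2+|\gamma-\gamma_0|).\label{m3}
\end{align}
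Also $h^{-1}E\psi_{\gamma_0}\psi_{\gamma_0}^\T\to V+V_*$ almost surely.
\end{lemma}

\begin{proof}
Let $A$ be a polynomial in $(X,Z_2)$ with bounded degree and coefficients. Then
$A|_{U=u}f(u\mid T_2)$ is uniformly bounded and Lipschitz in $u$. (If $A$
involves $Z_1$, then $Z_1$ is a component of $X$, so $U$ is bounded.)
Substituting $u=hw$ gives, for $\varphi$ possibly depending on $Z_2$,
\[
E\,A\varphi(U/h)=hE_0\Big\{A\int\varphi\Big\}
+O\Big(h\,E\int\min(1,h|w|)\,|\varphi(w)|\,dw\Big).
\]
Assumption~\ref{a2}(i) gives $G(-\infty)=0$, $G(\infty)=1$ and
$\int|w|\,|\chi(w)-G(w+t)|\,dw\le C(1+|t|)^2$. Thus \eqref{m1} and \eqref{m2}
follow from
\begin{gather*}
\int\{\chi(w)-G(w+t)\}^2dw=\int_{-\infty}^tG^2+\int_t^\infty(1-G)^2
=\int(\chi-G)^2+\Psi(t),\\
\int G'(w+t)\{\chi(w)-G(w+t)\}\,dw=1-G(t)-\tfrac12.
\end{gather*}
At $\gamma_0$, \eqref{m3} follows from $\int(\chi-G)=0$ and the definition of
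$\kappa$, and \eqref{crude} extends it to all $\gamma$. For the last claim take
$\varphi=G'^2$ and $\varphi=G'^2(\chi-G)^2$. Given $T$, the variable
$\ip{\eps}{\Delta}_M$ is centered, with variance
$M^{-2}\sum_{m,m'}\Delta(s_m)\Lambda(s_m,s_{m'})\Delta(s_{m'})+O(M^{-1})$.
\end{proof}

\begin{lemma}[Fluctuations]\label{l2}
Let $F$ be one of $G,G^2,G',GG',|G'|$, and let $A$ be a variable of one subject
with $E(A^2\mid T)\le C$. Then, for $r>0$,
\begin{align}
E\sup_{|\gamma-\gamma_0|\le r}|(\Pn-E)A(F_\gamma-F_{\gamma_0})|^2
&\le Cr/n,\label{f1}\\
E\sup_{\gamma}r_\gamma^{-2}|(\Pn-E)A\{F_\gamma-F(\infty)I\}|^2
&\le C/(nh).\label{f2}
\end{align}
\end{lemma}

\begin{proof}
A countable VC-subgraph class with envelope $\bar g$ satisfies
$E\sup_g|(\Pn-E)g|^2\le CE\bar g^2/n$, where $C$ depends only on the VC index
\citep[Theorems 2.6.7 and 2.14.1]{vdv}. By continuity we may restrict $\gamma$
to a countable dense set. Each $F$ is absolutely continuous with
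$\int|F'|<\infty$, and
\[
A(F_\gamma-F_{\gamma_0})=\int A\{\chi(U_\gamma-hw)-\chi(U-hw)\}\,F'(w)\,dw.
\]
For fixed $w$, the functions multiplying $F'(w)$ arise from half-space
indicators by subtracting one fixed function and multiplying by another. Their
VC index is therefore bounded in terms of $q$ \citep[Lemma 2.6.18]{vdv}. Their
envelope $|A|1\{|U-hw|\le Cr\}$ has second moment at most $Cr$. Minkowski's
inequality gives \eqref{f1}.

By \eqref{crude}, $\Pn A\{F_{\gamma_0}-F(\infty)I\}$ has variance at most
$Ch/n$. So by \eqref{f1}, the shell $2^jh\le r_\gamma<2^{j+1}h$ contributes at
most $C2^{-j}/(nh)$ to \eqref{f2}. Sum over $j\ge0$.
\end{proof}

Equip $\cH^{p+d}$ with the inner product
$\ip{g}{\tilde g}_*=\ip{\Sigma g}{\tilde g}_M+\lambda J(g,\tilde g)$, and put
$D(s)=\sup\{|g(s)|^2:\|g\|_*\le1\}$. Both are random only through the grid.

\begin{lemma}[Point evaluation]\label{l3}
We have $\sup_s\mathbb ED(s)\le CN$. If $M\ge C_0N\log N$ for a large enough
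constant $C_0$, then $\sup_sD(s)\le CN$ with probability tending to one.
\end{lemma}

\begin{proof}
Take an interval $\mathcal I=[x,x+\ell]\subset[0,1]$ with $\ell=j/N$,
$1\le j\le N$. Let $z(s)$ be the vector of powers $\{(s-x)/\ell\}^k$,
$0\le k<\alpha$. The matrix $(M\ell)^{-1}\sum_{s_m\in\mathcal I}z(s_m)z(s_m)^\T$
has a mean with eigenvalues in $[c,C]$. Its entries are averages of $M$
independent terms whose size and variance are $O(1/\ell)$. By Bernstein's
inequality, its eigenvalues lie in $[c/2,2C]$ outside an event of probability
$Ce^{-cM\ell}$.

Off that event, $\mathcal I$ contains at most $CM\ell$ grid points, and every
polynomial $P$ of degree below $\alpha$ satisfies
$\sup_{\mathcal I}|P|^2\le C(M\ell)^{-1}\sum_{s_m\in\mathcal I}|P(s_m)|^2$. The
Taylor polynomial $P$ of $g$ at $x$ satisfies
$\sup_{\mathcal I}|g-P|^2\le\ell^{2\alpha-1}\|g^{(\alpha)}\|_2^2$. Hence, for
all $g$,
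\begin{equation}\label{local}
\sup_{\mathcal I}|g|^2\le
C\{\ell^{-1}\|g\|_M^2+\ell^{2\alpha-1}\|g^{(\alpha)}\|_2^2\}
\le CNj^{2\alpha-1}\|g\|_*^2.
\end{equation}
So $D(s)>CNj^{2\alpha-1}$ has probability at most $Ce^{-cjM/N}$. This also holds
for $j>N$, because $D\le C/\lambda\le CN^{2\alpha}$ always. Summing over $j$
proves the first claim. A union bound over $N$ intervals with $j=1$ proves the
second.
\end{proof}

\section{Proof of Theorem \ref{th1}}

Write $\hat g=\hat\theta-\theta_0$, $\hat r=r_{\hat\gamma}$,
$\hat v=(\hat\gamma-\gamma_0)/h$ and $\tau=(nN)^{-1/2}$, and put
\[
\hat\Sigma=\Pn W_{\hat\gamma}W_{\hat\gamma}^\T,\qquad
\hat B=\Pn W_{\hat\gamma}\tilde X^\T(I-G_{\hat\gamma}).
\]
Both $G_\gamma(I-G_\gamma)$ and $(I-G_\gamma)^2$ are linear combinations of
$I(G_\gamma-I)$ and $G_\gamma^2-I$, so \eqref{f2} applies to them. Together with
\eqref{crude} and \eqref{m3}, it gives
\begin{equation}\label{blocks}
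\begin{gathered}
\hat\Sigma=\Sigma_{\hat\gamma}+o_p(1),\qquad
\hat\Sigma=\Sigma+O_p(\hat r+n^{-1/2}),\\
\hat B=hB+O_p\{h^2+|\hat\gamma-\gamma_0|+\hat r(nh)^{-1/2}\},\\
\|\Pn(W_{\hat\gamma}-W^*)\eps\|_M=O_p\{\hat r(nh)^{-1/2}\},\qquad
\|\Pn W^*\eps\|_M=O_p(n^{-1/2}).
\end{gathered}
\end{equation}
For the last line, bound the second moment at each $s_m$ and average over $m$.
Since $\|g\|_2^2\le\|g\|_*^2\int D$, Assumption~\ref{a3} and Lemma~\ref{l3} give,
uniformly in $g$,
\begin{equation}\label{pen}
\lambda|J(\theta_0,g)|\le O_p(\lambda N^{1/2})\|g\|_*=o_p(\tau)\|g\|_*.
\end{equation}
The normal equation for $\hat\theta$ is
\begin{equation}\label{normal}
\ip{\hat\Sigma\hat g}{g}_M+\lambda J(\hat g,g)
=\ip{\hat B\delta_0+\Pn W_{\hat\gamma}\eps}{g}_M-\lambda J(\theta_0,g)
\quad\text{for all }g.
\end{equation}
The matrices $\Sigma_\gamma$ are continuous in $\gamma$, hence uniformly
positive definite. Taking $g=\hat g$ therefore yields
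\begin{equation}\label{rate}
\|\hat g\|_*=O_p(\hat r+n^{-1/2}).
\end{equation}

\paragraph{Step 1: $\hat\gamma$ is consistent.}
Let $\rho(s,\gamma)=\min_{y\in\mathbb R^{p+d}}
E\{W^{*\T}\theta_0(s)-W_\gamma^{*\T}y\}^2$, a continuous function on
$[0,1]\times\Upsilon$. By \eqref{crude} and \eqref{f2}, the sample second
moments of $(W^*,W_\gamma)$ converge uniformly to the population second moments
of $(W^*,W^*_\gamma)$. Also $\|\hat\theta\|_M=O_p(1)$ by \eqref{rate}. Expanding
the square and using \eqref{blocks} for the cross term, we get
\[
M^{-1}\sum_m\rho(s_m,\hat\gamma)-o_p(1)
\le L(\hat\theta,\hat\gamma)-\Pn\|\eps\|_M^2
\le L_\lambda(\theta_0,\gamma_0)-\Pn\|\eps\|_M^2=o_p(1).
\]
By uniform continuity, $\int\rho(s,\hat\gamma)\pi(s)\,ds=o_p(1)$. It remains to
show that $\rho(\cdot,\gamma)\equiv0$ forces $\gamma=\gamma_0$.

Suppose $W^{*\T}\theta_0(s)=W_\gamma^{*\T}y$ almost surely. Fix $T_2$, outside a
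null set, with $f(0\mid T_2)>0$ and $Z_2^\T(\gamma-\gamma_0)\ne0$. At $U=0$ the
right side is continuous in $U$, while the left side jumps by $\Delta(s)|_{U=0}$.
The jump must vanish, so $E_0[\Delta(s)^2\{Z_2^\T(\gamma-\gamma_0)\}^2]=0$.
Integrating over $s$ gives $(\gamma-\gamma_0)^\T Q(\gamma-\gamma_0)=0$, and hence
$\gamma=\gamma_0$.

\paragraph{Step 2: $\hat v=o_p(1)$.}
The function $L_\lambda(\cdot,\hat\gamma)$ is quadratic with minimizer
$\hat\theta$. By \eqref{rate}, Step 1 and $n^{-1}=o(h)$,
\[
L(\theta_0,\hat\gamma)-L(\theta_0,\gamma_0)
\le L_\lambda(\theta_0,\hat\gamma)-L_\lambda(\hat\theta,\hat\gamma)
=\ip{\hat\Sigma\hat g}{\hat g}_M+\lambda J(\hat g,\hat g)=o_p(\hat r).
\]
On the other hand, $L(\theta_0,\gamma)=\Pn\|\eps+\Delta(I-G_\gamma)\|_M^2$. By
\eqref{m1} and \eqref{f2}, the left side above equals
$h\Gamma(\hat v)+o_p(\hat r)$, where
$\Gamma(v)=E_0\{\|\Delta\|_\pi^2\Psi(Z_2^\T v)\}$. As $\hat r=h(1+|\hat v|)$, we
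conclude that
\[
\Gamma(\hat v)/(1+|\hat v|)=o_p(1).
\]
Now $\Psi(t)=|t|+O(1)$. By Assumption~\ref{a2}(ii)--(iii), $\Gamma$ is
continuous, positive away from $0$, and at least $c|v|-C$. So
$\Gamma(v)/(1+|v|)$ is bounded away from zero outside each neighborhood of $0$.
Thus $\hat v=o_p(1)$ and $\hat r=O_p(h)$.

\paragraph{Step 3: expansion of $\hat\gamma$.}
With probability tending to one $\hat\gamma$ is interior, and then
\begin{equation}\label{score}
S:=h^{-1}\Pn Z_2G'_{\hat\gamma}
\ip{Y-W_{\hat\gamma}^\T\hat\theta}{\tilde X^\T\hat\delta}_M=0.
\end{equation}
By \eqref{crude} and \eqref{f2},
\begin{equation}\label{window}
h^{-1}\Pn(1+\|\eps\|_M)|G'_{\hat\gamma}|=O_p(1).
\end{equation}
Replacing $\hat\theta$ by $\theta_0$ in $S$ therefore costs
$O_p(\|\hat g\|_M)=O_p(h+n^{-1/2})$. This is $o_p\{(nh)^{-1/2}\}$ because
$nh^3\to0$. Hence $\Pn\psi_{\hat\gamma}=o_p\{(h/n)^{1/2}\}$.

Apply \eqref{f1} to $G'$ and $GG'$ with $r=\eta h$, and let $\eta\downarrow0$.
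By Step 2,
$(\Pn-E)(\psi_\gamma-\psi_{\gamma_0})=o_p\{(h/n)^{1/2}\}$ at
$\gamma=\hat\gamma$. By \eqref{m2} and $G(0)=1/2$, we have
$E\psi_\gamma=-\{Q+o_p(1)\}(\hat\gamma-\gamma_0)+O(h^2)$ at the same point. Since
$(\Pn-E)\psi_{\gamma_0}=O_p\{(h/n)^{1/2}\}$ by Lemma~\ref{l1}, it follows that
\begin{equation}\label{gamma}
(n/h)^{1/2}(\hat\gamma-\gamma_0)
=Q^{-1}(n/h)^{1/2}(\Pn-E)\psi_{\gamma_0}+o_p(1).
\end{equation}

\paragraph{Step 4: expansion of $\hat\theta$.}
Insert \eqref{blocks}, \eqref{pen}, \eqref{rate} and \eqref{gamma} into
\eqref{normal}. Because $h^2+n^{-1}=o\{(h/n)^{1/2}\}$ and
$(h/n)^{1/2}=o(\tau)$, we obtain, uniformly in $g$,
\begin{equation}\label{linear}
\ip{\hat g}{g}_*=\ip{hB\delta_0+\Pn W^*\nu+\Pn W^*e}{g}_M+o_p(\tau)\|g\|_*.
\end{equation}
We represent the three terms on the right in turn.

First, $\mu$ is a constant matrix times $\theta_0$, so \eqref{pen} also holds
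for $\mu$. Thus $\ip{hB\delta_0}{g}_M=\ip{h\mu}{g}_*+o_p(\tau)\|g\|_*$.

Second, since $\Lambda\in C^2$, the process $\nu$ has a mean-square derivative
$\nu'$. We use the version $\nu(0)+\int_0^s\nu'$, which lies in the first-order
Sobolev space $H^1$ and has $E\|\nu\|_{H^1}^2<\infty$. Let $x_N$ denote the
cosine series of $x\in H^1$ truncated at frequency $N$. The coefficients satisfy
$\sum(1+k^2)|a_k|^2\le C\|x\|_{H^1}^2$, so Parseval and Cauchy--Schwarz give
\begin{equation}\label{trunc}
\|x-x_N\|_2+N^{-1/2}\|x-x_N\|_\infty+\{\lambda J(x_N,x_N)\}^{1/2}
\le CN^{-1}\|x\|_{H^1}.
\end{equation}
The curve $\xi=\Sigma^{-1}\Pn W^*\nu$ has $\|\xi\|_{H^1}=O_p(n^{-1/2})$. It is
independent of the grid, so $\|\xi-\xi_N\|_M=O_p(n^{-1/2}N^{-1})=o_p(\tau)$.
Thus $\ip{\Pn W^*\nu}{g}_M=\ip{\xi_N}{g}_*+o_p(\tau)\|g\|_*$.

Third, define $\zeta\in\cH^{p+d}$ by $\ip{\zeta}{g}_*=\ip{\Pn W^*e}{g}_M$ for
all $g$.

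Taking $g=\hat g-h\mu-\xi_N-\zeta$ in \eqref{linear} shows that this function
has $\|g\|_*=o_p(\tau)$. By the definition of $D$ and \eqref{trunc},
\begin{equation}\label{theta}
|\mathbb Z_n(s)-n^{1/2}\xi(s)-n^{1/2}\zeta(s)|
\le o_p(1)\,[1+\{D(s)/N\}^{1/2}],
\end{equation}
where the factor $o_p(1)$ does not depend on $s$.

Fix a coordinate, and let $k_s$ represent its evaluation at $s$ in
$\ip{\cdot}{\cdot}_*$. That coordinate of $\zeta(s)$ equals
$\Pn\ip{W^*e}{k_s}_M$, and $\|k_s\|_M^2\le C\|k_s\|_*^2\le CD(s)$. The errors
are uncorrelated, so $n\mathbb E|\zeta(s)|^2\le C\,\mathbb ED(s)/M\le CN/M\to0$.
By \eqref{theta} and Lemma~\ref{l3}, $\mathbb Z_n-n^{1/2}\xi\to0$ in
probability, both at each $s$ and in $L_2$.

\paragraph{Step 5: the limit.}
The central limit theorem for i.i.d.\ square-integrable elements of a separable
Hilbert space gives $n^{1/2}\xi\Rightarrow\mathbb Z$ in $(H^1)^{p+d}$. The
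convergence then also holds in the uniform and $L_2$ norms.

For the joint limit, condition on the grid and consider the vector formed by
finitely many values $W^*\nu(t_j)$ and by
$h^{-1/2}(\psi_{\gamma_0}-E\psi_{\gamma_0})$. The second block has covariance
tending to $V+V_*$ by Lemma~\ref{l1}. By \eqref{crude}, the cross-covariance is
$O(h^{1/2})$, and the absolute moment of order $a'=\min(a,4)$ is
$O(h^{1-a'/2})$. The Lyapunov sum is thus $O\{(nh)^{1-a'/2}\}\to0$. With
\eqref{gamma} and Step 4, this proves the joint limit in (i) and the $L_2$ limit
in (ii).

\paragraph{Step 6: the normalizing matrix.}
Fix a unit vector $y$ and let $k=\mathcal R_\lambda(\cdot,s)y$. Diagonalizing
$\Sigma^h$ shows that $\mathcal R_\lambda$ takes symmetric values. The first
inequality in \eqref{local} holds deterministically with $\|g\|_2$ in place of
$\|g\|_M$, by the same Taylor argument. Taking $\ell=1/N$ gives
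$\|k\|_\lambda^2\le CN$.

Put $x=(\Sigma^h)^{-1}W^*\nu$. Then $y^\T\bar\nu(s)=\ip{\Sigma^hx}{k}_M$, and its
mean-square distance from $\int k^\T\Sigma^hx\,\pi$ is $O(N/M)$. The reproducing
property and \eqref{trunc} give
\[
\int k^\T\Sigma^hx\,\pi=y^\T x_N(s)+\int k^\T\Sigma^h(x-x_N)\pi-\lambda J(x_N,k)
=y^\T x(s)+O(N^{-1/2}\|x\|_{H^1}).
\]
Since $\Sigma^h\to\Sigma$, we get $\bar\nu(s)\to\Sigma^{-1}W^*\nu(s)$ in mean
square. This completes (i).

\paragraph{Step 7: the uniform norm.}
Under the extra conditions in (ii), Lemma~\ref{l3} lets us restrict to grids
with $\sup D\le CN$. By \eqref{theta}, it suffices to prove
$n^{1/2}\|\zeta\|_\infty=o_p(1)$. We have
$\|\zeta\|_*\le C\|\Pn W^*e\|_M=O_p(n^{-1/2})$, so
$n^{1/2}\|\zeta'\|_2=O_p(N^\alpha)$. It is therefore enough to bound the maximum
over $N^{2\alpha+1}$ equally spaced points $t_j$.

For independent centered vectors $(x_{ij})_{j\le k}$, $k\ge2$, Lemma~8 of
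\citet{cck} states that
\[
E\max_j\Big|\sum_ix_{ij}\Big|\le
C\Big(\log k\,\max_j\sum_iEx_{ij}^2\Big)^{1/2}
+C\log k\,\Big(E\max_{i,j}x_{ij}^2\Big)^{1/2}.
\]
Take $x_{ij}=n^{-1/2}\ip{W_i^*e_i}{k_{t_j}}_M$. Then $\sum_iEx_{ij}^2\le CN/M$
and $|x_{ij}|\le C(N/n)^{1/2}\|e_i\|_M$, while
$E\max_i\|e_i\|_M^2\le Cn^{2/b}$. The resulting bound is
\[
C(N\log N/M)^{1/2}+CN^{1/2}n^{1/b-1/2}\log N.
\]
It tends to zero because $N\log N/M\to0$, $N^2=O(n)$ and $b>4$.\qed

\section{Proofs of Theorem \ref{th2} and the Remarks}

The proof of Theorem~\ref{th1} does not use this section.

\begin{proof}[Proof of Theorem \ref{th2}]
(i) Positivity of $Q$ gives $G'(0)>0$, so $\int G'^2(\chi-G)^2>0$. It also gives
$E_0\{\|\Delta\|_\pi^4(Z_2^\T v)^2\}>0$ for $v\ne0$.

(ii) We have
$\int\delta_0^\T(E_0\tilde X\tilde X^\T)\delta_0\,\pi=E_0\|\Delta\|_\pi^2>0$.
Hence $\mu(s)\ne0$ for some $s$, and $n^{1/2}h|\mu(s)|\to\infty$. By symmetry,
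$\kappa=\int_0^\infty(1-G)(2G-1)$, which is positive in the normal case.

(iii) By Lemma~\ref{l3}, the right side of \eqref{theta} is uniformly $o_p(1)$.
If $\mathbb Z_n$ were tight, then $n^{1/2}\zeta$ would be tight. As it tends to
zero pointwise, it would tend to zero uniformly. We show that it does not.

Condition on the grid and the covariates, on the event that $\sup D\le CN$ and
$\Pn W^*W^{*\T}\ge\Sigma/2$. The first coordinate of $n^{1/2}\zeta$ is then a
centered Gaussian process. Its variances are at most $CN/M$, and its increment
variances are at least $c\|k_s-k_t\|_M^2/M$.

Fix a large constant $\ell$. In the first coordinate, place
$\lfloor N/\ell\rfloor$ rescaled copies $g_j$ of one smooth bump, with disjoint
supports of length $\ell/N$ and maximum $1$ at points $t_j$. Then
$\lambda J(g_j,g_j)\le C\ell^{-3}/N$. Since $\sum_j\|g_j\|_M^2\le1$, at least
half of the bumps have $\|g_j\|_M^2\le4\ell/N$. For two such indices $j\ne l$,
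\[
1=\ip{k_{t_j}-k_{t_l}}{g_j}_*
\le C(\ell/N)^{1/2}\|k_{t_j}-k_{t_l}\|_M+C\ell^{-3/2}.
\]
For large $\ell$ this gives $\|k_{t_j}-k_{t_l}\|_M^2\ge cN$.

By Sudakov's inequality, $k$ centered jointly Gaussian variables at pairwise
$L_2$ distance at least $\eta$ have expected maximum at least
$c\eta(\log k)^{1/2}$. By the Gaussian Poincar\'e inequality, the variance of the
maximum is at most the largest individual variance. See \citet{blm} for both.
Here the maximum has mean at least $c(N\log N/M)^{1/2}$, which is bounded away
from zero, and its variance tends to zero. This is the required contradiction.
\end{proof}

\begin{proof}[Proof of Remark \ref{r1}]
Let $\Psi(t_0)<0$. Such a $G$ is obtained by adding a suitable smooth odd
function, compactly supported away from $0$, to the normal distribution function.
Step 1 does not use Assumption~\ref{a2}(ii). In Step 2, compare $\hat\gamma$ with
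$\gamma_0+ht_0$ instead of $\gamma_0$. This gives
$\Gamma(\hat v)\le\Gamma(t_0)+o_p(1+|\hat v|)$, with $\Gamma(t_0)<0=\Gamma(0)$.
So $\hat v$ stays away from zero, and $(nh)^{1/2}|\hat v|\to\infty$.
\end{proof}

\begin{proof}[Proof of Remark \ref{r2}]
Let $\phi_l$ be the eigenfunctions of GLLY. They are uniformly bounded and
orthonormal for $\int g^\T\Sigma^hg\,\pi$, with eigenvalues
$\rho_l\asymp l^{-2\alpha}$. The weights $w_l=(1+\lambda/\rho_l)^{-2}\le1$ have
sum of order $N$. Up to constants, the trace of their condition says that
\[
N^{-1}\sum_lw_l|\phi_l(t)|^2|\phi_l(s)-\phi_l(s')|^2
\]
is asymptotically at most $C|s-s'|^{2\vartheta}$. This quantity is always
bounded, which settles $\vartheta=0$.

Let $d_l$ be the distance of $\phi_l$ from the step functions on $k$ equal
intervals. Integrate over $t$, and average over $s,s'$ in a common interval. By
boundedness, the condition gives
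$\limsup N^{-1}\sum w_ld_l^2\le Ck^{-2\vartheta}$. Bessel's inequality gives
$\sum w_ld_l^2\ge cN-k(p+d)$. For $\vartheta>0$ and large $k$ these bounds are
incompatible.
\end{proof}

\begin{proof}[Proof of Remark \ref{r3}]
Equations \eqref{blocks}--\eqref{rate} are unchanged. We still have
$L(\hat\theta,\hat\gamma)\le L(\tilde\theta_{\gamma_0},\gamma_0)
\le L_\lambda(\theta_0,\gamma_0)$, so Step 1 applies. Expanding the square gives
$L(\theta_0,\hat\gamma)-L(\hat\theta,\hat\gamma)=O_p(\hat r^2+n^{-1})$. Step 2
therefore applies with an additional error $O(\lambda)=o(h)$.

In \eqref{score}, the $j$th coordinate of $S$ now equals
$-\lambda J(\hat\theta,\dot\theta_j)$, where
$\dot\theta_j=\partial\tilde\theta_\gamma/\partial\gamma_j$ at $\hat\gamma$.
Differentiating the normal equation and using \eqref{window} gives
$\|\dot\theta_j\|_*=O_p(1)$. By \eqref{pen} and \eqref{rate},
$S=O_p(h+n^{-1/2})$, an error that Step 3 already allows. The remaining steps
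are the same.
\end{proof}

\end{document}
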